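\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\qf}{qf}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T^R}
\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]

\title{Riemannian metrics for which the QR retraction\\ needs no scaled vector transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Riemannian conjugate gradient method of Sato and Iwai rescales the search direction whenever the differentiated retraction has lengthened it. The QR retraction on the Stiefel manifold $\St(p,n)$ is a standard case in which this happens. This article asks for which Riemannian metrics it never happens. Such metrics are shown to exist for all $p$ and $n$, and to form a finite-dimensional convex cone whose linear span is determined explicitly. Those invariant under the orthogonal group are exactly the positive combinations of the metrics of $p$ nested Grassmann manifolds. With any of them, the unscaled Fletcher--Reeves method is globally convergent for every $C^2$ objective function. The least possible condition number relative to the induced metric is $2p-1$. The classification rests on the fact that the geodesic equation of the QR retraction splits, column by column, into Neumann systems on spheres.
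\end{abstract}

\section{Introduction}
Fletcher and Reeves \cite{FR} adapted the conjugate gradient method to nonquadratic functions on $\R^n$, and Al-Baali \cite{Al} proved its global convergence under the strong Wolfe conditions. On a manifold, the new iterate is obtained from a retraction $R$, and the old search direction has to be carried to it \cite{AMS}. When the differentiated retraction $\T$ is used for this purpose, Ring and Wirth \cite{RW} showed that the convergence proof survives as long as every step $\eta$ satisfies
\begin{equation}\label{rw}
\|\T_\eta(\eta)\|_{R_x(\eta)}\le\|\eta\|_x .
\end{equation}

This inequality fails in one of the most common settings, the QR retraction on the Stiefel manifold with the induced metric \cite[Example 2.1]{Sato22}. Two remedies are in use. Sato and Iwai \cite{SI} change the algorithm by shortening the transported vector whenever \eqref{rw} is violated. Their device underlies later methods \cite{Sato16,Sakai} and the general framework of \cite{Sato22}. Zhu \cite{Zhu} works instead with the Cayley retraction, for which he constructs transports satisfying \eqref{rw}.

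The inequality has a third ingredient, the metric. In \cite[Subsection 5.1]{SI}, the QR retraction on the sphere is kept fixed and the metric is deformed so as to destroy \eqref{rw}. This suggests the reverse question. Can \eqref{rw} be restored on the Stiefel manifold by a change of the metric alone, and which metrics do so?

The present article shows that it can, and that the choice is very rigid. Every such metric, with no symmetry assumed, has the form
\begin{equation}\label{form}
g(X,\xi)=\sigma(x_1\wedge\xi_1)+\phi(x_1,\xi_1,x_2,\xi_2)+\sum_{k=2}^p w_kE_k(X,\xi).
\end{equation}
Here $x_i$ and $\xi_i$ are the columns of $X$ and $\xi$, $\sigma$ is a quadratic form on $\Lambda^2\R^n$, $\phi$ is an alternating $4$-form on $\R^n$, the $w_k$ are constants, and $E_k$ is the squared speed of the subspace spanned by the first $k$ columns. For $p=1$ only the first term is present. We determine exactly which $\sigma$ and $w_k$ occur, and we enclose the convex set of possible $\phi$ between two explicit balls. The metrics invariant under $O(n)$ are exactly $\sum_{k=1}^pw_kE_k$ with all $w_k>0$.

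The invariant metrics are not new as metrics: on flag manifolds they appear in the study of gradient flows by Duistermaat, Kolk, and Varadarajan \cite{DKV}. Adapting a metric to an objective function is also a familiar idea \cite{MS}. To our knowledge, neither the connection with \eqref{rw} nor the classification has been noticed. Our proof reduces the geodesic equation of the QR retraction to a sequence of Neumann systems \cite{Neumann}, each having as its potential Moser's isospectral matrix \cite{Moser} of the preceding one. This equation differs from the Neumann systems on Stiefel varieties in \cite{FJ}, which have a fixed external potential.

Section \ref{setup} fixes the notation and recalls the convergence theorem of \cite{SI}. Section \ref{family} constructs the invariant metrics and derives the convergence of the unscaled method. The classification is proved in Section \ref{class}. Section \ref{examples} applies it to the sphere, to the usual metrics on the Stiefel manifold, and to the Brockett cost function. Section \ref{concl} concludes, and Appendix \ref{app} verifies the Lipschitz condition used in Section \ref{family}.

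\section{Setup for optimization on the Stiefel manifold}\label{setup}
\subsection{QR retraction}
Let $1\le p<n$ and $\St(p,n)=\{X\in\R^{n\times p}\mid X^TX=I\}$. A matrix $\xi$ is tangent at $X$ if $X^T\xi$ is skew-symmetric. The first $k$ columns of $X$ and $\xi$ form the matrices $X_{(k)}$ and $\xi_{(k)}$. Euclidean and Frobenius norms are written $|\cdot|$. Riemannian metrics are assumed smooth and are identified with their quadratic forms $g(X,\xi)=\|\xi\|_X^2$.

Complete $X$ to an orthogonal matrix $(x_1,\dots,x_n)$. Then
\begin{equation}\label{coord}
\omega_{ij}=x_j^T\xi_i,\qquad 1\le i\le p,\quad i<j\le n,
\end{equation}
are linear coordinates on $T_X\St(p,n)$, in which the induced metric is
\begin{equation}\label{induced}
|\xi|^2=2\sum_{i<j\le p}\omega_{ij}^2+\sum_{i\le p<j}\omega_{ij}^2 .
\end{equation}

For $\eta\in T_X\St(p,n)$ and $t\in\R$, we write throughout
\begin{equation}\label{qr}
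X+t\eta=Q(t)U(t),\qquad U(t)^TU(t)=I+t^2\eta^T\eta,
\end{equation}
where $Q=(q_1,\dots,q_p)\in\St(p,n)$ and $U$ is upper triangular with positive diagonal. The QR retraction and its differential $\T_\eta(\xi)={\rm D}R_X(\eta)[\xi]$ satisfy
\[
R_X(t\eta)=\qf(X+t\eta)=Q(t),\qquad \T_{t\eta}(\eta)=\dot Q(t).
\]
The retraction commutes with the left action of $O(n)$ and with deleting the last column. Deleting the last column also identifies each component of $O(n)$ with $\St(n-1,n)$, so that nothing is lost by assuming $p<n$.

\subsection{Scaled vector transport and admissible metrics}
Fix a metric and an objective function $f$. The method of \cite{SI} starts from $\eta^0=-\grad f(X^0)$ and computes
\begin{equation}\label{alg}
X^{\ell+1}=R_{X^\ell}(\alpha_\ell\eta^\ell),\qquad
\eta^{\ell+1}=-\grad f(X^{\ell+1})+\beta_{\ell+1}s_\ell\,\T_{\alpha_\ell\eta^\ell}(\eta^\ell),
\end{equation}
where
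\[
\beta_{\ell+1}=\frac{\|\grad f(X^{\ell+1})\|^2}{\|\grad f(X^\ell)\|^2},\qquad
s_\ell=\min\left\{1,\frac{\|\eta^\ell\|}{\|\T_{\alpha_\ell\eta^\ell}(\eta^\ell)\|}\right\}.
\]
With $\psi(t)=f(R_{X^\ell}(t\eta^\ell))$ and fixed $0<c_1<c_2<1/2$, the step size satisfies the strong Wolfe conditions $\psi(\alpha_\ell)\le\psi(0)+c_1\alpha_\ell\psi'(0)$ and $|\psi'(\alpha_\ell)|\le c_2|\psi'(0)|$. The sequence remains at a critical point if it reaches one. The \emph{unscaled} method is \eqref{alg} with $s_\ell$ replaced by $1$.

\begin{Thm}[{\cite[Theorem 4.2]{SI}}]\label{known}
Let $f$ be of class $C^1$ on $\St(p,n)$. Suppose that there is a constant $L$ such that
\begin{equation}\label{lip}
\left|\frac{d}{dt}f(R_X(t\eta))-{\rm D}f(X)[\eta]\right|\le Lt
\qquad\text{whenever } \|\eta\|_X=1,\ t\ge0 .
\end{equation}
Then the method \eqref{alg} satisfies $\liminf_{\ell\to\infty}\|\grad f(X^\ell)\|=0$.
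\end{Thm}

\begin{Def}
A Riemannian metric $g$ on $\St(p,n)$ is called admissible if the QR retraction satisfies \eqref{rw} for every tangent vector.
\end{Def}

By homogeneity, this means that
\begin{equation}\label{adm}
g(Q(t),\dot Q(t))\le g(X,\eta)\qquad\text{for all } (X,\eta)\in T\St(p,n),\ t\in\R .
\end{equation}
For an admissible metric, $s_\ell=1$ at every step. The definition concerns only the transport of the search direction, which is all that \eqref{alg} uses. Since \eqref{adm} is linear in $g$, the admissible metrics form a convex cone, and the average of an admissible metric over $O(n)$ is admissible.

\section{A family of admissible metrics}\label{family}
For $1\le k\le p$, we define
\begin{equation}\label{Ek}
E_k(X,\xi)=\bigl|(I-X_{(k)}X_{(k)}^T)\xi_{(k)}\bigr|^2=\sum_{i\le k<j}\omega_{ij}^2 .
\end{equation}
This is the squared speed of the column space of $X_{(k)}$ in the Grassmann manifold. Although the frame $Q(t)$ may speed up, none of these subspaces ever exceeds its initial speed.

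\begin{Lemma}\label{grass}
For all $k$ and $t$, one has $E_k(Q(t),\dot Q(t))\le E_k(X,\eta)$.
\end{Lemma}

\begin{proof}
After deleting columns, we may assume $k=p$. Put $\Omega=X^T\eta$, $K=\eta-X\Omega$, and $P=I-QQ^T$. Differentiating \eqref{qr} gives $\eta=\dot QU+Q\dot U$, so that $P\dot Q=P\eta U^{-1}$. Further,
\[
\eta(I+t\Omega)=(X+t\eta)\Omega+K,\qquad P(X+t\eta)=0 .
\]
It follows that
\[
P\dot Q=PK(I+t\Omega)^{-1}U^{-1}.
\]
Since $\Omega$ is skew-symmetric, $(I+t\Omega)^T(I+t\Omega)=I+t^2\Omega^T\Omega$. Together with \eqref{qr}, this shows that $P$, $(I+t\Omega)^{-1}$, and $U^{-1}$ all have operator norm at most $1$. Hence $|P\dot Q|^2\le|K|^2$, which is the assertion.
\end{proof}

Let $N=\diag(\mu_1,\dots,\mu_p)$ with $\mu_1>\dots>\mu_p>0$, and put $\mu_j=0$ for $j>p$. We define the metric
\begin{equation}\label{gN}
g_N=\sum_{k=1}^p(\mu_k-\mu_{k+1})E_k=\sum_{i\le p,\ i<j}(\mu_i-\mu_j)\,\omega_{ij}^2 .
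\end{equation}

\begin{Thm}\label{conv}
The metric $g_N$ is admissible. For this metric, as for any admissible one, the unscaled Fletcher--Reeves method with the QR retraction satisfies
\[
\liminf_{\ell\to\infty}\|\grad f(X^\ell)\|=0
\]
for every $C^2$ function $f$ on $\St(p,n)$ and every initial point.
\end{Thm}

\begin{proof}
The second expression in \eqref{gN} is positive definite, and the first satisfies \eqref{adm} by Lemma \ref{grass}. For an admissible metric the scaled and unscaled methods coincide. Proposition \ref{lipprop} gives \eqref{lip}, so that Theorem \ref{known} applies.
\end{proof}

The metric $g_N$ is inexpensive to use. If $\xi=X\Omega+K$ with $X^TK=0$, then $g_N(X,\xi)=\sum_{i<j\le p}(\mu_i-\mu_j)\Omega_{ij}^2+\tr(KNK^T)$. In terms of the Euclidean gradient $G$ of an extension of $f$, we therefore have
\[
\grad f(X)=X\Gamma+(I-XX^T)GN^{-1},\qquad
\Gamma_{ij}=\frac{(X^TG-G^TX)_{ij}}{|\mu_i-\mu_j|}\ \ (i\ne j),\quad \Gamma_{ii}=0 .
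\]
This takes $O(np^2)$ operations, as for the induced metric.

The first two columns obey sharper laws, which will account for the first two terms of \eqref{form}.

\begin{Lemma}\label{wedge}
One has $q_1\wedge\dot q_1=(x_1\wedge\eta_1)/(1+t^2|\eta_1|^2)$. If $p\ge2$ and $\Delta=\det(I+t^2\eta_{(2)}^T\eta_{(2)})$, then
\begin{equation}\label{two}
q_1\wedge\dot q_1\wedge q_2\wedge\dot q_2=\frac{x_1\wedge\eta_1\wedge x_2\wedge\eta_2}{\Delta},\qquad
E_2(Q,\dot Q)\le\frac{E_2(X,\eta)}{\Delta}.
\end{equation}
\end{Lemma}

\begin{proof}
We have $Q=(X+t\eta)U^{-1}$, and $\dot Q=\eta U^{-1}$ modulo the columns of $Q$. The exterior product of all columns of $(Q,\dot Q)$ is thus that of $(X,\eta)$ divided by $(\det U)^2$. The cases of one and two columns give the two identities.

For the inequality, let $\tau$ and $\delta$ be the trace and the determinant of $\eta_{(2)}^T\eta_{(2)}$, and put
\[
z=(x_1+t\eta_1)\wedge(x_2+t\eta_2)=z_0+tz_1+t^2z_2 .
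\]
Then $|z|^2=\Delta=1+\tau t^2+\delta t^4$. The coefficients of $t^3$ and $t^4$ give $\langle z_1,z_2\rangle=0$ and $|z_2|^2=\delta$. For any tangent vector, $E_2(X,\xi)=|\xi_1\wedge x_2+x_1\wedge\xi_2|^2$. Hence $|z_1|^2=E_2(X,\eta)$, and $E_2(Q,\dot Q)$ is the squared speed of $q_1\wedge q_2=z/|z|$. We obtain
\[
E_2(Q,\dot Q)=\frac{E_2(X,\eta)+4\delta t^2}{\Delta}-\frac{(\tau t+2\delta t^3)^2}{\Delta^2}
=\frac{E_2(X,\eta)}{\Delta}-\frac{t^2(\tau^2-4\delta)}{\Delta^2}.
\]
A symmetric $2\times2$ matrix has $\tau^2\ge4\delta$, which completes the proof.
\end{proof}

\section{Classification of admissible metrics}\label{class}
We show that an admissible metric is conserved by a certain differential equation, and then find all conserved quadratic forms.

\subsection{QR geodesics and Neumann's system}
Differentiating \eqref{qr} at $t=0$ and using the triangularity of $U$, we get
\[
\dot U(0)=0,\qquad \ddot U(0)+\ddot U(0)^T=2\eta^T\eta,\qquad \ddot Q(0)=-X\ddot U(0).
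\]
The initial velocities of the curves $(Q(t),\dot Q(t))$ thus form a smooth vector field on $T\St(p,n)$, whose integral curves satisfy
\begin{equation}\label{geo}
\ddot x_k=-|\dot x_k|^2x_k-2\sum_{j<k}(\dot x_j^T\dot x_k)\,x_j,\qquad k=1,\dots,p.
\end{equation}
We call the solutions \emph{QR geodesics}. For $p=1$ they are the great circles. If $X(t)$ is a QR geodesic, then so are $X_{(k)}(t)$ and $X(t_0+st)$ for constants $t_0,s$. A \emph{quadratic integral} is a smooth function on $T\St(p,n)$ which is a quadratic form on each tangent space and is constant along QR geodesics.

\begin{Lemma}\label{integral}
Every admissible metric is a quadratic integral, and so is every function of the form \eqref{form}.
\end{Lemma}

\begin{proof}
A function $F$ is constant along QR geodesics if and only if $F(Q(t),\dot Q(t))$ has zero derivative at $t=0$ for all $(X,\eta)$. For an admissible metric and for $E_k$, this function of $t\in\R$ has a maximum at $0$. For the first two terms of \eqref{form}, it is even by Lemma \ref{wedge}.
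\end{proof}

Equation \eqref{geo} can be solved one column at a time. The equation for a new column has coefficients which depend on $t$ through the earlier columns. In a suitable moving frame, this dependence disappears.

\begin{Thm}\label{neumann}
Let $Z(t)$ be a QR geodesic on $\St(k,n)$, and let $m=n-k\ge2$. Let $W(t)\in\R^{n\times m}$ solve $\dot W=-Z\dot Z^TW$ with $(Z(0),W(0))$ orthogonal. Then $(Z(t),W(t))$ is orthogonal, and
\[
B=W^T\dot Z\dot Z^TW
\]
is constant. For a curve $y(t)$ on $S^{m-1}$, the curve $(Z,Wy)$ is a QR geodesic on $\St(k+1,n)$ if and only if
\begin{equation}\label{neu}
\ddot y=By-\bigl(|\dot y|^2+y^TBy\bigr)y .
\end{equation}
\end{Thm}

\begin{proof}
The derivative of $Z^TW$ is zero, so that $Z^TW=0$. Hence $W^T\dot W=0$ and $W^TW=I$. Put $C=\dot Z^TW$. By \eqref{geo}, $\ddot Z^TW=0$, and so $\dot C=-(\dot Z^TZ)C$. Since $\dot Z^TZ$ is skew-symmetric, $B=C^TC$ is constant.

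The equation for the new column $x=Wy$ is $\ddot x=-|\dot x|^2x-2Z\dot Z^T\dot x$. Its product with $Z^T$ holds automatically, as is seen by differentiating $Z^Tx=0$ twice and using $\ddot Z^Tx=0$. From $\dot x=W\dot y-ZCy$ we get
\[
|\dot x|^2=|\dot y|^2+y^TBy,\qquad W^T\ddot x=\ddot y-By .
\]
The product of the equation with $W^T$ is therefore \eqref{neu}.
\end{proof}

\begin{Remark}
Equation \eqref{neu} is Neumann's integrable system \cite{Neumann}, the motion on a sphere in the potential $-y^TBy/2$. The matrix which replaces $B$ for the next column represents the restriction of $(I-yy^T)(B+\dot y\dot y^T)(I-yy^T)$ to $y^\perp$. Up to sign, this is Moser's isospectral matrix for \eqref{neu} \cite{Moser}.
\end{Remark}

\subsection{Quadratic integrals}
We use the classical description of Killing vectors and Killing tensors on the round sphere, which is trivial for $m=2$.

\begin{Lemma}[\cite{Takeuchi,Thompson}]\label{sphere}
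Let $m\ge2$ and $d\in\{1,2\}$. Let $h(y,u)$ be a smooth function on $TS^{m-1}$ which is a homogeneous polynomial of degree $d$ in $u$ and is invariant under the geodesic flow. Then $h(y,u)$ is a homogeneous polynomial of degree $d$ in $y\wedge u\in\Lambda^2\R^m$.
\end{Lemma}

\begin{Thm}\label{killing}
The quadratic integrals on $\St(p,n)$ are exactly the functions \eqref{form}.
\end{Thm}

\begin{proof}
One inclusion is Lemma \ref{integral}. We prove the other by induction on $p$, the case $p=1$ being Lemma \ref{sphere}. Let $p\ge2$ and $m=n-p+1\ge2$. Points and tangent vectors can be written uniquely as
\[
X=(Z,x),\qquad \xi=(\zeta,\ v-Z\zeta^Tx),
\]
where $(Z,\zeta)\in T\St(p-1,n)$ and $X^Tv=0$. Decompose a quadratic integral as $F=F_0+F_1+F_2$, where $F_i(Z,\zeta;x,v)$ has degree $i$ in $\zeta$ and degree $2-i$ in $v$.

Take any QR geodesic $Z(t)$ on $\St(p-1,n)$, with $W$ and $B$ as in Theorem \ref{neumann}, and put
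\[
h_i(t,y,u)=F_i\bigl(Z(t),\dot Z(t);W(t)y,W(t)u\bigr),\qquad (y,u)\in TS^{m-1}.
\]
Let $\mathcal V$ be the generator of the geodesic flow on $TS^{m-1}$, and let $\mathcal B$ be differentiation with respect to $u$ in the direction $By-(y^TBy)y$. The QR geodesic $Z(t_0+st)$ has the frame $W(t_0+st)$ and the matrix $s^2B$. By Theorem \ref{neumann}, the conservation of $F$ along its lifts means that
\[
(\mathcal V+s\,\partial_t+s^2\mathcal B)(h_0+sh_1+s^2h_2)=0\qquad\text{for all } s .
\]
Comparing powers of $s$, we obtain
\begin{align}
&\mathcal Vh_0=0,\qquad \partial_th_0+\mathcal Vh_1=0,\label{e1}\\
&\mathcal Bh_0+\partial_th_1+\mathcal Vh_2=0,\label{e2}\\
&\mathcal Bh_1+\partial_th_2=0.\label{e3}
\end{align}
Every orbit of $\mathcal V$ is periodic or a point, and a function $\mathcal V\tilde h$ has mean zero on it. Consequently,
\begin{equation}\label{avg}
\mathcal Vh=0\quad\text{and}\quad h+\mathcal V\tilde h=0\qquad\text{imply}\qquad h=0 .
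\end{equation}

\emph{Step 1: the term $F_0$.}
Since $\partial_t$ commutes with $\mathcal V$, Eqs.~\eqref{e1} and \eqref{avg} give $\partial_th_0=0$. For $O=(o_1,\dots,o_n)\in SO(n)$, let $H(O)$ be the value of $F_0$ at $Z=(o_1,\dots,o_{p-1})$, $x=o_p$, $v=o_{p+1}$. Fix $i<p\le j$. Choose $(Z(0),W(0))=O$, and let $\dot Z(0)$ have $i$-th column $o_j$ and all other columns zero. At $t=0$, the curve $(Z,W)$ then has the velocity $\dot o_i=o_j$, $\dot o_j=-o_i$, with the other columns at rest. Thus $\partial_th_0=0$ shows that $H$ is annihilated by the left-invariant vector field $L_{ij}$ which rotates the columns $i$ and $j$.

These fields generate $\mathfrak{so}(n)$, because $[L_{ij},L_{ij'}]=\pm L_{jj'}$ and $[L_{ij},L_{i'j}]=\pm L_{ii'}$. Hence $H$ is a constant $w_p$. For a unit vector $v$, at least one of the frames $(Z,x,\pm v)$ extends to an element of $SO(n)$, and so $F_0=w_p|v|^2$. The quadratic integral $E_p$ equals $|v|^2$ when $\zeta=0$. Subtracting $w_pE_p$ from $F$, we may assume from now on that $F_0=0$.

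\emph{Step 2: the term $F_2$.}
Now \eqref{e1} gives $\mathcal Vh_1=0$, and then \eqref{e2} and \eqref{avg} give $\partial_th_1=0$ and $\mathcal Vh_2=0$. Thus $h_2$, which does not depend on $u$, does not depend on $y$ either. By Lemma \ref{sphere}, $h_1=u^TSy$ with a skew-symmetric matrix $S$ independent of $t$. Equation \eqref{e3} reads $y^TBSy+\dot h_2=0$ for all unit vectors $y$, that is,
\[
BS-SB=-2\dot h_2I .
\]
Taking the trace, we find $\dot h_2=0$ and $BS=SB$.

It follows that $F_2$ is a quadratic integral on $\St(p-1,n)$, to which the induction hypothesis applies. It also follows that $F_1=v^T\hat S(Z,\zeta)x$, where $\hat S=WSW^T$ is skew-symmetric and $\hat SZ=0$. These properties determine $\hat S$ from $F_1$, so that $\hat S$ is smooth and linear in $\zeta$. With $K=(I-ZZ^T)\zeta$, we have $WBW^T=KK^T$, and hence
\begin{equation}\label{comm}
\hat S(Z,\zeta)\,KK^T=KK^T\,\hat S(Z,\zeta).
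\end{equation}
We note that a skew-symmetric matrix $S'$ commuting with $\kappa\kappa^T$ annihilates the vector $\kappa$, since $|\kappa|^2S'\kappa=\kappa\,\kappa^TS'\kappa=0$.

\emph{Step 3: the term $F_1$ for $p\ge3$.}
Fix $Z$ and write $\zeta=Z\Omega+K$. The skew-symmetric matrix $\Omega$ and the columns $\kappa_1,\dots,\kappa_{p-1}\in\ker Z^T$ of $K$ are independent variables. We have
\[
\hat S=S_0(\Omega)+\sum_iS_i(\kappa_i),\qquad KK^T=\sum_j\kappa_j\kappa_j^T,
\]
with linear maps $S_i$. Separating the terms of \eqref{comm} by their degrees in each variable, we see that $S_0(\Omega)$ commutes with every $\kappa_j\kappa_j^T$, and that $S_i(\kappa_i)$ commutes with $\kappa_j\kappa_j^T$ for $j\ne i$. Such a $j$ exists because $p-1\ge2$. Each of these matrices therefore annihilates all of $\ker Z^T$ as well as $Z$. Thus $F_1=0$.

\emph{Step 4: the term $F_1$ for $p=2$.}
Here $Z$ is a unit vector $z$ and $K=\zeta$. By \eqref{comm}, $\hat S(z,\zeta)$ annihilates both $z$ and $\zeta$. Let $z(t)$ be a nonconstant great circle, and let $a,b$ be orthogonal to its plane. Then $\dot W^Ta=\dot W^Tb=0$, so that $b^T\hat S(z,\dot z)a=(W^Tb)^TS(W^Ta)$ is constant. Hence the whole matrix $\hat S(z,\dot z)$ is constant along the circle.

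Applying Lemma \ref{sphere} to its entries, we get $\hat S(z,\zeta)=\mathcal S(z\wedge\zeta)$ for a linear map $\mathcal S$ from $\Lambda^2\R^n$ to the skew-symmetric matrices. The $4$-linear form
\[
\phi(z,\zeta,a,b)=b^T\mathcal S(z\wedge\zeta)a
\]
on $\R^n$ vanishes when $z=\zeta$ or $a=b$. It also vanishes when $\zeta=a$, because $\mathcal S(z\wedge\zeta)$ annihilates the plane of $z\wedge\zeta$. Thus $\phi$ is alternating, and $F_1=\phi(z,\zeta,x,v)=\phi(x_1,\xi_1,x_2,\xi_2)$. This completes the induction.
\end{proof}

\subsection{Admissible metrics}
We call a quadratic form $\sigma$ on $\Lambda^2\R^n$ \emph{positive} if $\sigma(a\wedge b)>0$ for all orthonormal pairs $a,b$, and we denote the largest of these values by $\sigma_{\max}$. Let $\|\phi\|$ be the maximum of $|\phi|$ over orthonormal $4$-frames, with $\|\phi\|=0$ for $n\le3$. In the next statement, $w_3=0$ when $p=2$, and the conditions on $\phi$ and $w_k$ are omitted when $p=1$.

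\begin{Thm}\label{main}
Let $1\le p<n$.
\begin{enumerate}
\item[(i)] Every admissible metric on $\St(p,n)$ has the form \eqref{form}, where $\sigma$ is positive, $w_2,\dots,w_p>0$, and $\|\phi\|<2\sqrt{w_2(w_2+w_3+\sigma_{\max})}$.
\item[(ii)] If $\sigma$ is positive, $w_2,\dots,w_p>0$, and $\|\phi\|\le2w_2$, then \eqref{form} is an admissible metric.
\item[(iii)] The admissible metrics invariant under the left action of $O(n)$ are exactly the metrics $g_N$ of \eqref{gN}.
\end{enumerate}
\end{Thm}

\begin{proof}
(i) The form of $g$ follows from Lemma \ref{integral} and Theorem \ref{killing}. We evaluate it on vectors specified by their nonzero coordinates \eqref{coord}. For $\omega_{12}=1$ we get $\sigma(x_1\wedge x_2)$, and for $\omega_{k,k+1}=1$ with $2\le k\le p$ we get $w_k$. These numbers are therefore positive. If $p\ge2$ and $n\ge4$, the vector with $\omega_{14}=a$ and $\omega_{23}=b$ gives
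\begin{equation}\label{binary}
\bigl(\sigma(x_1\wedge x_4)+w_2+w_3\bigr)a^2+\phi(x_1,x_4,x_2,x_3)\,ab+w_2b^2 .
\end{equation}
This binary form is positive definite for every orthonormal frame, which yields the bound on $\|\phi\|$.

(ii) The first term of \eqref{form} is nonnegative and satisfies \eqref{adm} by Lemma \ref{wedge}. This settles the case $p=1$. For $p\ge2$, let $\kappa_1,\kappa_2$ be the components of $\xi_1,\xi_2$ orthogonal to $x_1$ and $x_2$. Then
\[
|\phi(x_1,\xi_1,x_2,\xi_2)|=|\phi(x_1,\kappa_1,x_2,\kappa_2)|\le2w_2|\kappa_1||\kappa_2|\le w_2E_2 .
\]
Thus $J=\phi(x_1,\xi_1,x_2,\xi_2)+w_2E_2$ is nonnegative. By \eqref{two} and $\Delta\ge1$,
\[
J(Q,\dot Q)\le J(X,\eta)/\Delta\le J(X,\eta).
\]
The terms with $k\ge3$ satisfy \eqref{adm} by Lemma \ref{grass}. Finally, if $g(X,\xi)=0$, then $\sigma(x_1\wedge\xi_1)=0$, so that $\xi_1=0$ and the $\phi$-term vanishes. Then all the $E_k$ vanish, and $\xi=0$ by \eqref{Ek}. Hence $g$ is positive definite.

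(iii) The metrics $g_N$ are invariant and admissible. Conversely, let $g$ be invariant and admissible. Its value $\sigma(x_1\wedge x_2)$ at $\omega_{12}=1$ is a constant $w_1>0$, so that $\sigma(x_1\wedge\xi_1)=w_1E_1$. By \eqref{binary}, $\phi$ takes the same value on all orthonormal $4$-frames. Reversing one vector shows that $\phi=0$. Thus $g=g_N$ with $\mu_i=w_i+\dots+w_p$.
\end{proof}

\begin{Remark}
By (ii), the cone of admissible metrics has nonempty interior in the space of functions \eqref{form}. The evaluations in (i) recover the $w_k$, the form $\phi$, and the values of $\sigma$ on decomposable bivectors. The quadratic forms vanishing on these bivectors are the Pl\"ucker relations, which form a space of dimension $\binom n4$, as the $4$-forms do. For $p\ge2$, the cone therefore has dimension
\[
\frac{\nu(\nu+1)}2+p-1,\qquad \nu=\binom n2 .
\]
The proof of (i) uses \eqref{adm} only for $t$ near $0$. A restriction to short steps thus produces no metric outside the family \eqref{form}.
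\end{Remark}

\begin{Remark}\label{gap}
The constant $2$ in (ii) is optimal for $p\ge2$ and $n\ge4$, as (i) shows when $\sigma$ and $w_3$ are small. Nor can the bound on $\phi$ be replaced by positive definiteness of $g$. On $\St(2,4)$, take $\sigma=3|\cdot|^2$, $w_2=1$, and $\phi=-3.9\det$. Then
\[
g\ge3\omega_{12}^2+4|\kappa_1|^2-3.9|\kappa_1||\kappa_2|+|\kappa_2|^2
\]
is a metric. For $X=(e_1,e_3)$ and $\eta=(e_2,2e_4)$, however, $g(X,\eta)=0.2$ and $g(Q(1),\dot Q(1))=0.38$.
\end{Remark}

\section{Examples}\label{examples}
\subsection{The sphere}
By Theorem \ref{main}, a metric on $S^{n-1}$ is admissible if and only if it equals $\sigma(x\wedge\xi)$ with $\sigma$ positive. Equivalently, it is constant along every uniformly traversed great circle. The metric of \cite[Subsection 5.1]{SI} is $|\xi|^2+c\,(e_1^Tx)^2(e_1^T\xi)^2$ with $c=10^4$. Along $(\cos t,\sin t,0,\dots,0)^T$ it takes the values $1+c\cos^2t\sin^2t$. It is thus inadmissible for every $c>0$, however small.

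On the other hand, admissible metrics can be arbitrarily anisotropic. For any positive definite matrix $M$,
\[
g(x,\xi)=(x^TMx)(\xi^TM\xi)-(x^TM\xi)^2
\]
is a positive quadratic form in $x\wedge\xi$. If $r$ is the gradient of $f$ for the round metric, the gradient for $g$ is $(I-xx^T)M^{-1}r/(x^TMx)$. Every constant preconditioner can therefore be used without scaling.

No such remedy exists for the orthographic retraction of \cite[Subsection 5.2]{SI}. There $|\T_\eta(\eta)|^2/|\eta|^2=1/(1-|\eta|^2)$ is unbounded, while all metrics on the sphere are uniformly equivalent.

\subsection{Comparison with the usual metrics on the Stiefel manifold}
The induced and the canonical metric treat all columns alike. The next result shows that this already forces a violation of \eqref{rw}, and determines how far one has to move from the induced metric.

\begin{Prop}\label{dist}
Let $2\le p<n$. No admissible metric is invariant under the permutations of the columns. If an admissible metric satisfies $a|\xi|^2\le g(X,\xi)\le b|\xi|^2$ everywhere, with $a>0$, then
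\[
b/a\ge2p-1 .
\]
Equality is attained by $g_N$ with $N=\diag(2p-1,2p-3,\dots,1)$.
\end{Prop}

\begin{proof}
Averaging over $O(n)$ preserves admissibility, the two bounds, and invariance under permutations. By Theorem \ref{main}(iii), we may thus assume $g=g_N$. By \eqref{induced}, the eigenvalues of $g_N$ relative to the induced metric are $(\mu_i-\mu_j)/2$ for $i<j\le p$, and $\mu_i$ for $i\le p$. The last of these belongs to the motions of the $i$-th column orthogonal to $X$. Since $\mu_1\ne\mu_2$, invariance under permutations is impossible. Further,
\[
b\ge\mu_1=\sum_{k<p}(\mu_k-\mu_{k+1})+\mu_p\ge2a(p-1)+a .
\]
For the stated $N$, all the eigenvalues lie in $[1,2p-1]$.
\end{proof}

\subsection{The Brockett cost function}
The distortion just found can be an advantage. Let $f(X)=\tr(X^TAXN)$ with $N$ as in \eqref{gN}. Up to the order of the columns, this is the first example of \cite[Appendix A]{SI}. Let the symmetric matrix $A$ have eigenvalues $\lambda_1\le\dots\le\lambda_n$, with $\gamma_k=\lambda_{k+1}-\lambda_k>0$ for $k\le p$. The computation below is standard; compare \cite{Siegel} for the canonical metric.

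\begin{Prop}
At a minimizer of $f$, the Hessian has the condition number $(\lambda_n-\lambda_1)/\min_{k\le p}\gamma_k$ with respect to $g_N$. With respect to the induced metric, its condition number is at least
\[
(\lambda_n-\lambda_1)\Bigl(\sum_{k<p}\frac2{\gamma_k}+\frac1{\gamma_p}\Bigr)
\]
for every choice of $N$.
\end{Prop}

\begin{proof}
A minimizer can be completed to an orthogonal matrix $O$ with $Ax_i=\lambda_ix_i$. For a skew-symmetric $n\times n$ matrix $\Omega$, the value of $f$ at the first $p$ columns of $Oe^{t\Omega}$ is $\sum_{i,j}\mu_i\lambda_j(e^{t\Omega})_{ji}^2$. Its second derivative at $0$ gives the Hessian form
\[
2\sum_{i\le p,\ i<j}(\mu_i-\mu_j)(\lambda_j-\lambda_i)\,\omega_{ij}^2 .
\]
Its eigenvalues relative to $g_N$ are $2(\lambda_j-\lambda_i)$, which proves the first assertion. Relative to \eqref{induced}, the largest eigenvalue is $2\mu_1(\lambda_n-\lambda_1)$. The smallest, $\theta$, satisfies $\theta\le(\mu_k-\mu_{k+1})\gamma_k$ for $k<p$ and $\theta\le2\mu_p\gamma_p$. Summation gives $2\mu_1\ge\theta\,(\sum_{k<p}2/\gamma_k+1/\gamma_p)$.
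\end{proof}

For $A=\diag(1,\dots,n)$, the two values are $n-1$ and $(2p-1)(n-1)$.

\section{Concluding remarks}\label{concl}
The failure of the Ring--Wirth inequality for the QR retraction is due to the choice of the metric. The Gram--Schmidt process orders the columns, and the metrics $g_N$, which weight them in the same order, restore the inequality for steps of every length. The unscaled conjugate gradient method is then globally convergent, at the same order of cost per iteration. Conversely, the Neumann systems contained in the retraction confine all admissible metrics to the family \eqref{form}.

The description is exact on spheres, on $\St(2,3)$, and for invariant metrics on every Stiefel manifold. For non-invariant metrics with $p\ge2$ and $n\ge4$, we have not found the boundary of the convex set of possible $\phi$ in closed form. It lies between the two bounds of Theorem \ref{main}.

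\appendix
\section{The condition \eqref{lip} for the QR retraction}\label{app}
The condition \eqref{lip} is treated in \cite[Appendix A]{SI} for two particular objective functions. The following argument is uniform in $(X,\eta,t)$ and covers all $C^2$ functions. Related estimates for the QR retraction are given in \cite[Lemma A.3]{JMSZ}.

\begin{Prop}\label{lipprop}
The inequality \eqref{lip} holds for every $C^2$ function $f$ and every metric on $\St(p,n)$.
\end{Prop}

\begin{proof}
Put $V=\eta U^{-1}$, so that $|V|\le|\eta|$ by \eqref{qr}. Let $\pi$ be the linear projection of $\R^{p\times p}$ onto the upper triangular matrices along the skew-symmetric ones. From $Q^TV=Q^T\dot Q+\dot UU^{-1}$ we get $\dot UU^{-1}=\pi(Q^TV)$, and hence
\[
\dot Q=V-Q\,\pi(Q^TV),\qquad \dot V=-V\pi(Q^TV).
\]
Thus $\dot Q$ and $\ddot Q$ are polynomials in $(Q,V)$, homogeneous in $V$ of degrees $1$ and $2$. It follows that $|\dot Q|\le c|\eta|$ and $|\ddot Q|\le c|\eta|^2$ for all $t$, where $c$ depends only on $p$ and $n$. Extend $f$ to a $C^2$ function near $\St(p,n)$. By the chain rule and compactness, $|\frac{d^2}{dt^2}f(Q(t))|\le c'|\eta|^2\le L\|\eta\|_X^2$ for suitable constants $c'$ and $L$. Integration gives \eqref{lip}.
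\end{proof}

\end{document}
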